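\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\LP}{{L_2(P_X)}}
\newcommand{\Rinf}{\hat R_\infty}

\title{Optimal generalization error of deep learning without width constraints:\\
smoothness versus scale invariance of activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem in the theory of deep learning is to understand how the activation function affects generalization.
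In \citet{Suzuki18} and \citet{TH19}, a rate faster than $n^{-1/2}$ is obtained by restricting the widths, and this rate is the same whether or not the activation is scale invariant.
We remove the restriction on the widths and keep only the Frobenius norm constraints that correspond to weight decay.
The activation then determines the rate.
For every non-affine Lipschitz activation and every depth $L\ge2$, the best exponent of $n$ attainable with polynomial dependence on the input dimension $d$ is exactly $\beta/(\beta+1)$, where $\beta\in[1,\infty]$ is the H\"older exponent of the activation.
No decay of eigenvalues is assumed.
Up to logarithms, the minimax risk is $n^{-1/2}$ for ReLU and $\min\{d^{1/3}n^{-2/3},n^{-1/2}\}$ for ELU.
For the sigmoid, tanh and GELU it is $n^{-1}\exp\{\Theta((\log n)^{1-1/L}(\log d)^{1/L})\}$.
These formulas hold for $(\log n)^2\le d\le n$, and empirical risk minimization attains them.
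We also give a regression problem with a linear target on which wide ReLU networks have the slow rate however weight decay is tuned, while smooth networks have the fast rate.
Thus, for networks of unrestricted width, scale invariance gives the slowest possible rate.
\end{abstract}

\section{Introduction}

The deep neural networks used in practice often have many more parameters than training examples, and they are regularized by simple devices such as weight decay.
A theory of deep learning should say how fast such networks learn, and which parts of their design decide the speed.

One line of research obtains fast rates by counting parameters.
A small network approximates the target, and its size is chosen to balance bias and variance (e.g., \citealp{SH20}).
\citet{Suzuki18} attached a kernel to each layer of an infinitely wide network.
When the eigenvalues of these kernels decay like $j^{-1/s}$, he derived the rate $n^{-1/(1+2s)}$ for least squares over networks with bounded Frobenius norms and suitable widths.
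His argument needs a \emph{scale invariant} activation, that is, $\eta(au)=a\eta(u)$ for $a>0$.
This covers the rectified linear unit (ReLU), but not the sigmoid, tanh or the exponential linear unit (ELU; \citealp{Clevert16}).
\citet{TH19} replaced the Frobenius norm by the maximum row sum norm and obtained the same rate for all Lipschitz activations.
In both works the variance is controlled through the widths, so the shape of the activation does not appear in the rate.

A second line of research allows arbitrary widths and controls only the norms.
For Frobenius norms, bounds of order $n^{-1/2}$ are due to \citet{NTS15} and \citet{GRS18} in the scale invariant case.
They were extended to Lipschitz activations by \citet{VSS22} for one internal layer and by \citet{MS23} for deep networks; see also \citet{NN26}.
Faster rates are known in low dimension.
For shallow ReLU networks the rate is $n^{-(d+3)/(2d+3)}$ \citep{PN23,SX24}, and its exponent tends to $1/2$ as $d$ grows.
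For smooth activations one can use the smoothness of the network as a function of its input \citep{Kohler25}, which puts $d$ into the exponent of the entropy bound; see \citet{WWZ26} for related results on compression.
To our knowledge, no width-free bound for these classes that is polynomial in $d$ and has an exponent above $1/2$ was known for any of the usual activations.

This leads to the question ``When only the norms of the weights are controlled, which activation functions give a fast rate, and how fast is it?''
We answer it for every non-affine Lipschitz activation: the optimal exponent is $\beta/(\beta+1)$, where $\beta$ is the H\"older exponent of the activation.
For the standard activations we also find the dependence on the dimension.
With fixed norm bounds, depth $L$ and $(\log n)^2\le d\le n$, the minimax risks are the following, the first two up to powers of $\log n$.
\begin{center}
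\begin{tabular}{ll}
\hline
ReLU, leaky ReLU & $n^{-1/2}$\\
ELU & $\min\{d^{1/3}n^{-2/3},\,n^{-1/2}\}$\\
sigmoid, tanh, softplus, GELU, SiLU & $n^{-1}\exp\{\Theta((\log n)^{1-1/L}(\log d)^{1/L})\}$\\
\hline
\end{tabular}
\end{center}
The first line agrees with the results quoted above and is included for comparison.
Since each activation defines its own function class, one might suspect that smooth networks are faster only because their targets are easier.
We exclude this explanation by exhibiting the gap on one and the same regression problem.

Several known ideas enter the proofs.
The upper bound uses Maurey's sampling argument at many scales, as in \citet{CKP99}, and approximation from a finite family of subspaces, as in \citet{Temlyakov98}.
\citet{DG19} and \citet{VSS22} expanded smooth activations in power series in order to weaken the norm constraints at the rate $n^{-1/2}$.
\citet{ZW23} showed that weight decay can act as a nonconvex sparsity penalty; there the cause is a parallel architecture, and here it is the activation.
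The lower bounds use orthogonal families of networks, as in \citet{KB17}, and the product gate of \citet{LTR17}.
Our separation result is a network analogue of the slow rate examples for the Lasso \citep{DHL17,ZWJ17}.

Section~\ref{sec:2} describes the model.
Section~\ref{sec:3} bounds the covering number independently of the widths, and Section~\ref{sec:4} derives the generalization error.
Section~\ref{sec:5} gives the matching lower bounds and the separation from scale invariant activations.
All proofs are in the appendices.

\section{Preliminaries}\label{sec:2}

We observe $n\ge2$ independent pairs from the model
\[
Y_i=f^o(X_i)+\xi_i\quad(i=1,\dots,n),
\]
where $X_i\sim P_X$ on $\Rb^d$, and $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$.
The empirical risk of $f$ is $n^{-1}\sum_i\{Y_i-f(X_i)\}^2$.
The next two assumptions are in force throughout.

\begin{assumption}\label{as:1}
$P_X$ is supported in the ball $\{x:\|x\|_2\le D_x\}$.
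\end{assumption}

\begin{assumption}\label{as:2}
The activation $\eta:\Rb\to\Rb$, which acts coordinatewise, has Lipschitz constant at most $1$.
\end{assumption}

A larger Lipschitz constant, as for GELU and SiLU, can be absorbed in the weights.
A network of depth $L\ge2$ is a function
\[
f(x)=(W^{(L)}\eta(\cdot)+b^{(L)})\circ\dots\circ(W^{(2)}\eta(\cdot)+b^{(2)})\circ(W^{(1)}x+b^{(1)}),
\]
with $W^{(\ell)}\in\Rb^{m_{\ell+1}\times m_\ell}$, $m_1=d$ and $m_{L+1}=1$.
We study the class
\[
\Fc=\bigl\{f \bigm| m_2,\dots,m_L\text{ arbitrary},\ \|W^{(\ell)}\|_F\le R_\ell\ (\ell=1,\dots,L),\ |f(0)|\le R_b\bigr\}.
\]
The constraint on the weights is that of \citet{Suzuki18}, but the widths are free.
The biases are not penalized, and the condition on $f(0)$ only makes the functions bounded.
Put
\[
B_\ell=D_xR_1\cdots R_\ell,\qquad \bar B=\max\{1,B_1,\dots,B_{L-1}\},\qquad \Rinf=B_L+R_b .
\]
Then $|f|\le\Rinf$ on the ball for all $f\in\Fc$.

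Let $\beta\ge1$, $K\ge1$ and $k=\lceil\beta\rceil-1$.
We call $\eta$ \emph{$\beta$-smooth} with constant $K$ if it is $k$ times differentiable and
\[
\|\eta^{(q)}\|_\infty\le K\quad(1\le q\le k),\qquad
|\eta^{(k)}(u)-\eta^{(k)}(v)|\le K|u-v|^{\beta-k}\quad(u,v\in\Rb).
\]
In this case we write $\kappa=K\bar B^{\beta-1}$.
Every $\eta$ is $1$-smooth with $\kappa=1$.
The \emph{H\"older exponent} $\beta_\eta\in[1,\infty]$ is the supremum of the $\beta$ for which $\eta$ is $\beta$-smooth.
A nonlinear scale invariant function has $\beta_\eta=1$.
ELU, which equals $u$ for $u\ge0$ and $e^u-1$ for $u<0$, is $2$-smooth and has $\beta_\eta=2$.
The derivatives of the sigmoid, tanh, softplus, GELU and SiLU are bounded and holomorphic on a strip around $\Rb$.
By Cauchy's estimate these activations satisfy, for some $c_\eta\ge1$,
\begin{equation}\label{eq:analytic}
\|\eta^{(q)}\|_\infty\le(c_\eta q)^q\qquad(q\ge1).
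\end{equation}

\section{Covering number bound without width constraints}\label{sec:3}

For a finite set $\Xc$, let $\Nc(\epsilon,\Fc,\Xc)$ be the $\epsilon$-covering number of $\Fc$ in the norm $\max_{x\in\Xc}|f(x)|$.
All our upper bounds follow from the next result.

\begin{theorem}[Covering number at arbitrary widths]\label{thm:cover}
Let $\eta$ be $\beta$-smooth, let $\Xc$ consist of at most $N$ points of the ball of radius $D_x$, and let $\epsilon\in(0,1]$.
Then
\[
\log\Nc(\epsilon\Rinf,\Fc,\Xc)\le\Gamma\,\epsilon^{-2/\beta}.
\]
Here, with $\Lambda=\log(eNL\kappa/\epsilon)$ and a universal constant $C\ge1$,
\[
\Gamma=
\begin{cases}
CL^6\Lambda^{12}\,\kappa^{2/\beta}\bigl(d^{1-1/\beta}+\kappa^{2/\beta}\bigr)&(1\le\beta\le2),\\[2pt]
\bigl\{d\Lambda(2\kappa^{1/\beta})^L\bigr\}^{C\beta^{L-1}}&(\beta>2).
\end{cases}
\]
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:cover}.
\end{proof}

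For fixed $\beta$ and $L$, the factor $\Gamma$ is polynomial in the dimension and the norm bounds.
The case $\beta=2$ applies to ELU and to all the analytic activations above, and there the explicit dependence on the depth is polynomial as well.

The exponent has a simple explanation.
If $m$ nodes share a fixed Frobenius norm, the input of a typical node varies over an interval of length about $m^{-1/2}$.
A scale invariant function is as nonlinear on a short interval around its kink as on a long one.
A $\beta$-smooth function, however, is within $O(m^{-\beta/2})$ of a polynomial on such an interval.
The remainders can be subsampled down to about $\epsilon^{-2/\beta}$ nodes, and the polynomial parts of all nodes lie close to one common space of functions.

This observation alone does not prove the theorem.
Two consecutive layers with $\epsilon^{-2/\beta}$ nodes are joined by $\epsilon^{-4/\beta}$ weights, and for ELU this count gives back the slow rate.
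We therefore approximate each layer at all accuracies at once.
Only about $(\delta/\epsilon)^{2/\beta}$ nodes need their input to accuracy $\delta$, and each such input is described by about $\delta^{-2/\beta}$ numbers.
The product is $\epsilon^{-2/\beta}$ at every scale $\delta$.

\section{Convergence rate for the empirical risk minimizer at arbitrary widths}\label{sec:4}

Let $\Gamma_n$ be the value of $\Gamma$ for $N=2n$ and $\epsilon=1/n$.

\begin{theorem}\label{thm:risk}
Let $\eta$ be $\beta$-smooth and let $|f^o|\le\Rinf$ on the support of $P_X$.
Fix $f^*\in\Fc$.
Let $\hat f\in\Fc$ be any estimator whose empirical risk exceeds that of $f^*$ by at most $\delta_{\rm opt}\ge0$.
Then, for a universal constant $C$,
\[
\Eb\|\hat f-f^o\|_\LP^2\le C\Bigl\{\|f^*-f^o\|_\LP^2+\delta_{\rm opt}
+(\sigma^2+\Rinf^2)\Bigl(\frac{\Gamma_n}{n}\Bigr)^{\frac{\beta}{\beta+1}}\log n\Bigr\}.
\]
\end{theorem}
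\begin{proof}
Deferred to Appendix~\ref{app:risk}.
\end{proof}

The theorem applies to approximate minimizers over $\Fc$, and also over any fixed architecture that is wide enough to contain $f^*$.
Further widening does not change the bound.

As an example, let $f^o$ have the integral representation of \citet{Suzuki18} and \citet{TH19}, with eigenvalues $O(j^{-1/s})$ in each layer.
We fix $d$ and $L$ and ignore logarithms.
The approximation of width $m$ constructed in Appendix~A of \citet{TH19} has squared error $O(m^{-1/s})$ and is uniformly bounded.
The rows of its first matrix have norm $O(1)$, and its other weights have the form $W_{ij}=u_{ij}w_j$ with $\sum_ju_{ij}^2=O(1/m)$ and $\sum_jw_j^2=O(m)$.
Split node $j$ into $\lceil w_j^2\rceil$ copies that share its outgoing weights equally.
The widths remain $O(m)$, and each row beyond the first matrix now has squared norm $O(1/m)$.
Hence this network lies in $\Fc$ with $R_1\asymp\sqrt m$, $R_L\asymp1/\sqrt m$ and the other $R_\ell\asymp1$.
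For a $2$-smooth activation we have $\kappa\asymp\sqrt m$ and $\Rinf\asymp1$, so Theorem~\ref{thm:risk} gives
\[
\Eb\|\hat f-f^o\|_\LP^2\lesssim m^{-1/s}+(m/n)^{2/3}\asymp n^{-2/(3+2s)}
\]
for the best $m$.
This is slower than their rate $n^{-1/(1+2s)}$ when $s<1/2$, but it beats $n^{-1/2}$ in exactly the same range $s<1/2$, with no upper limit on the widths.

\section{Optimality of the rates and the role of scale invariance}\label{sec:5}

In this section we fix $L\ge2$, $\sigma>0$, $R_b\ge0$ and $D_x,R_1,\dots,R_L\ge1$.
Positive constants $c$ and $C$ may depend on these and on the activation.
The minimax risk over the worst input distribution is
\[
\Mc(n,d)=\sup_{P_X}\,\inf_{\hat f}\,\sup_{f^o\in\Fc}\Eb\|\hat f-f^o\|_\LP^2,
\]
where $\hat f$ ranges over all estimators.
Let $\gamma_\eta$ be the supremum of the $\gamma$ for which there is a $C$ with $\Mc(n,d)\le Cd^Cn^{-\gamma}$ for all $n$ and $d$.

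\begin{theorem}[The optimal exponent of every activation]\label{thm:exponent}
If $\eta$ is not affine, then at every depth
\[
\gamma_\eta=\frac{\beta_\eta}{\beta_\eta+1},
\]
where the right side is read as $1$ if $\beta_\eta=\infty$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:exponent}.
\end{proof}

In particular, an exponent above $1/2$ is possible if and only if $\eta$ has a H\"older continuous derivative.
Since $D_x$ enters Theorem~\ref{thm:risk} polynomially, the exponent is the same for inputs in $[-1,1]^d$.
The choice of norm does matter.
For such inputs, if the Frobenius norm in $\Fc$ is replaced by the maximum row sum norm of \citet{TH19}, the exponent is at most $1/2$ for every non-affine $\eta$ (see the end of Appendix~\ref{app:exponent}).

For the standard activations we can be more precise.

\begin{theorem}\label{thm:sharp}
The following hold for all sufficiently large $n$.
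\begin{enumerate}
\item[(i)] Let $d\ge\log_2n$.
Put $\psi=n^{-1/2}$ if $\eta$ is scale invariant and nonlinear, and $\psi=\min\{d^{1/3}n^{-2/3},n^{-1/2}\}$ if $\eta$ is ELU.
Then
\[
c(\log n)^{-7}\psi\le\Mc(n,d)\le C(\log n)^{9}\psi .
\]
\item[(ii)] Let $(\log n)^2\le d\le n$ and $H=(\log n)^{1-1/L}(\log d)^{1/L}$.
If $\eta$ is not affine, then $\Mc(n,d)\ge e^{cH}/n$.
If $\eta$ satisfies \eqref{eq:analytic}, then $\Mc(n,d)\le e^{CH}/n$.
\end{enumerate}
The upper bounds are attained by any minimizer, up to $1/n$, of the empirical risk over $\Fc$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:sharp}.
\end{proof}

By (ii), a tanh network of unlimited width behaves like a model with $e^{\Theta(H)}$ parameters, which is $n^{o(1)}$ whenever $d=n^{o(1)}$.
No non-affine activation does better, apart from the constant in front of $H$.
The depth, which has no effect on the exponent of $n$, determines the order of $H$.

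Finally, we compare activations on the same data.
Call a network $\hat f$ with weights $\hat W^{(\ell)}$ a \emph{weight decay estimator} if its empirical risk is at most $1/n$ above that of every network $g$ with the same widths, $g(0)=0$ and $\|W^{(\ell)}\|_F\le\|\hat W^{(\ell)}\|_F$ for all $\ell$.
This includes the minimizers over $\Fc$ and the minimizers with a penalty $\sum_\ell\lambda_\ell\|W^{(\ell)}\|_F^2$, $\lambda_\ell\ge0$.
The radii or penalties may depend on the data and even on $f^o$.

\begin{theorem}[Separation on one problem]\label{thm:sep}
Let $\eta$ be scale invariant and nonlinear.
For every large $n$ there are $d\le\log_2n$ and a distribution $P_X$ on the unit ball of $\Rb^d$ such that the following hold for the linear target $f^o(x)=x_d$.
\begin{enumerate}
\item[(i)] With probability tending to one, every weight decay estimator with activation $\eta$ and $m_2\ge\sqrt n$ satisfies
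$\|\hat f-f^o\|_\LP^2\ge cn^{-1/2}(\log n)^{-2}$.
\item[(ii)] For every nonconstant $\beta$-smooth activation there is a constant $R$ with the following property.
For $R_1=\dots=R_L=R$, $R_b=1$ and any prescribed widths, a minimizer up to $1/n$ of the empirical risk satisfies
$\Eb\|\hat f-f^o\|_\LP^2\le n^{-\beta/(\beta+1)}(\log n)^C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:sep}.
\end{proof}

On this problem, with the architecture unchanged, replacing ReLU by ELU improves the error from $n^{-1/2}$ to $n^{-2/3}$ up to logarithms.
Replacing it by tanh improves the error to $n^{-1+o(1)}$.

\section{Conclusion}

We have determined the optimal exponent of the generalization error for deep networks with bounded Frobenius norms and arbitrary widths.
\citet{TH19} showed that scale invariance is not needed for a fast rate when the widths are tuned.
When the widths are free, scale invariance rules out a fast rate in the worst case, while any H\"older continuous derivative guarantees one.

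Our results concern global minimizers and worst-case input distributions, which may depend on $n$.
They do not address optimization, and they do not exclude faster rates for ReLU on particular distributions.
We have not optimized the logarithmic factors, and the constant in front of $H$ in Theorem~\ref{thm:sharp} remains to be found.

\appendix

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

In Appendices \ref{app:cover} and \ref{app:risk}, $C$ denotes universal constants, $p=2/\beta\in(0,2]$ and $k=\lceil\beta\rceil-1$.
For $z:\Xc\to\Rb^m$ write $\|z\|=\max_{x\in\Xc}\|z(x)\|_2$.
We say that $z$ \emph{lies in} a subspace $S\subset\Rb^\Xc$ if all its coordinates belong to $S$.
This property is preserved when $z$ is multiplied by a matrix.
We begin with the sampling argument.

\begin{lemma}\label{lem:sample}
Let finitely many numbers $t_j>0$, vectors $v_j$ and functions $g_j:\Xc\to\Rb$ satisfy
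\[
\|v_j\|_2\le t_j,\qquad \sum_jt_j^2\le2,\qquad \sum_jt_j^2g_j(x)^2\le\rho^2\quad(x\in\Xc).
\]
Let $M\ge1$ and $\bar g_j=g_j\mathbf 1\{|g_j|\le\rho\sqrt M\}$.
Then $\sum_jt_j^\beta g_jv_j$ is within $(7+\log N)\rho M^{-\beta/2}$ of a map that lies in the span of at most $6M$ of the functions $g_j,\bar g_j$.
\end{lemma}

\begin{proof}
Keep the terms with $t_j^2>1/M$, of which there are at most $2M$.
All sums below run over the other indices, for which $t_j^{\beta-1}\le M^{-(\beta-1)/2}$.
Put $u=\rho M^{-\beta/2}$.
Replacing $g_j$ by $\bar g_j$ changes the sum at $x$ by at most
\[
\sum_jt_j^{\beta+1}\frac{g_j(x)^2}{\rho\sqrt M}\le u .
\]
Let $\chi_j$ be independent Bernoulli variables with means $\pi_j=Mt_j^2\le1$, and put $Z_j(x)=(\chi_j/\pi_j-1)t_j^\beta\bar g_j(x)v_j$.
These vectors are centered, and
\[
\|Z_j(x)\|_2\le t_j^{\beta-1}\rho M^{-1/2}\le u,\qquad
\sum_j\Eb\|Z_j(x)\|_2^2\le M^{-1}\sum_jt_j^{2\beta}g_j(x)^2\le u^2 .
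\]
Under these two bounds, Bernstein's inequality in Hilbert space \citep[Theorem~3.4]{Pinelis94} states that
\[
\Pb\Bigl(\Bigl\|\sum_jZ_j(x)\Bigr\|_2\ge wu\Bigr)\le2\exp\Bigl(-\frac{w^2}{2+2w/3}\Bigr),
\]
which is at most $2e^{-w}$ for $w\ge6$.
With $w=6+\log N$ we get $\|\sum_jZ_j\|\le wu$ with probability greater than $1/2$.
By Markov's inequality, $\sum_j\chi_j\le4M$ with probability at least $1/2$.
An outcome with both properties proves the lemma.
\end{proof}

\noindent\textbf{Step 1} (normalization and the induction claim).
Let $F_\ell(x)\in\Rb^{m_{\ell+1}}$ be the output of the $\ell$-th affine map of $f\in\Fc$, so that $F_L=f$.
Put $V^{(\ell)}=W^{(\ell)}/R_\ell$ and $z_\ell=\{F_\ell-F_\ell(0)\}/B_\ell$.
Then $z_1(x)=V^{(1)}x/D_x$ and
\[
z_{\ell+1}=V^{(\ell+1)}\bigl(\eta_j(z_{\ell,j})\bigr)_j,\qquad
\eta_j(u)=\frac{\eta(F_{\ell,j}(0)+B_\ell u)-\eta(F_{\ell,j}(0))}{B_\ell}.
\]
Each $\eta_j$ vanishes at $0$, is $1$-Lipschitz, and is $\beta$-smooth with constant $\kappa$.
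By induction $\|z_\ell\|\le1$, and $|z_{\ell,j}|$ is at most the Euclidean norm of row $j$ of $V^{(\ell)}$.

Fix an integer $I\ge1$, to be chosen in Step 6, and put
\[
J=I+7+\log(N\kappa L),\qquad E=(18\kappa LJ^2)^p .
\]
A \emph{ladder of size $A$} is a sequence $S_1,\dots,S_I$ of subspaces of $\Rb^\Xc$ with $\dim S_i\le A2^{pi}$.
It \emph{$a$-approximates} $z$ if for each $i$ some $z^i$ lying in $S_i$ satisfies $\|z-z^i\|\le a2^{-i}$.
Define $a_1=1$, $A_1=d^{1-1/\beta}$ and
\begin{equation}\label{eq:rec}
(a_{\ell+1},A_{\ell+1})=
\begin{cases}
\bigl((1+1/L)a_\ell,\ A_\ell+6EJ\bigr)&(\beta\le2),\\
\bigl(8\kappa a_\ell,\ 24a_\ell^2J^2E(2A_\ell J)^k\bigr)&(\beta>2).
\end{cases}
\end{equation}
We construct families $\Lc_\ell$ of ladders of size $A_\ell$, not depending on the network, such that every $z_\ell$ is $a_\ell$-approximated by some member of $\Lc_\ell$, and
\begin{equation}\label{eq:count}
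\log|\Lc_\ell|\le C\ell J^3E(A_\ell+\beta E)2^{pI}.
\end{equation}

\noindent\textbf{Step 2} (the first layer).
We may assume $D_x=1$.
Fix $i$ and select points of $\Xc$ one at a time, writing $\Pi$ for the orthogonal projection onto the span of the selected points.
As long as some $x\in\Xc$ has $\|V^{(1)}(x-\Pi x)\|_2>2^{-i}$, select it.
The unit vectors $e=(x-\Pi x)/\|x-\Pi x\|_2$ produced in this way are orthonormal and satisfy $\|V^{(1)}e\|_2>2^{-i}$.
Since $\|V^{(1)}\|_F\le1$, at most $\min\{d,4^i\}\le A_12^{pi}$ points are selected.
At the end, $z^i(x)=V^{(1)}\Pi x$ is within $2^{-i}$ of $z_1$, and it lies in the span $S_i$ of the functions $\langle x',\cdot\rangle$ with $x'$ selected.
There are at most $(N+1)^{A_12^{pi}}$ possible spaces $S_i$.
This gives \eqref{eq:count} for $\ell=1$.

\medskip
\noindent\textbf{Step 3} (splitting an internal layer).
Suppose that $(S_i)\in\Lc_\ell$ $a$-approximates $z=z_\ell$, where $a=a_\ell$.
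Write $A=A_\ell$ and $V=V^{(\ell+1)}$, and put $z^0=0$, $S_0=\{0\}$.
We may assume $\|z^i\|\le2$, since otherwise $0$ is a better approximation.
Let $v_j$ be column $j$ of $V$, and let $t_j$ be the larger of $\|v_j\|_2$ and the norm of row $j$ of $V^{(\ell)}$.
Then $|z_j|\le t_j\le1$ and $\sum_jt_j^2\le2$.
Nodes with $t_j=0$ are dropped.

Let $T_j(u)=\sum_{q=1}^kc_{qj}u^q$ be the Taylor polynomial of $\eta_j$ at $0$, so that $|c_{qj}|\le\kappa/q!$.
Put
\[
\varphi_j(w)=\frac{(\eta_j-T_j)(t_jw)}{\kappa t_j^\beta}\qquad(|w|\le1).
\]
Then $\varphi_j$ belongs to the set $\Phi$ of functions on $[-1,1]$ whose derivatives of orders $0,\dots,k$ vanish at $0$ and whose $k$-th derivative is $(\beta-k)$-H\"older with constant $1$.
Every member of $\Phi$ is $1$-Lipschitz, and its derivatives of orders $0,\dots,k$ are bounded by $1$.

Let $[w]$ be the point of $[-1,1]$ nearest to $w$.
The function $u\mapsto T_j(u)+\kappa t_j^\beta\varphi_j([u/t_j])$ equals $\eta_j$ on $[-t_j,t_j]$, and differs from $T_j$ by a constant on either side of this interval.
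Hence it is $\lambda$-Lipschitz on $[-2,2]$, where $\lambda=1$ if $k\le1$ and $\lambda=e^2\kappa$ if $k\ge2$.
Since $V$ has operator norm at most $1$,
\begin{equation}\label{eq:split}
\|z_{\ell+1}-P^i-G^i\|\le\lambda a2^{-i},\qquad
P^i=\sum_jT_j(z_j^i)v_j,\quad G^i=\kappa\sum_jt_j^\beta\varphi_j([z_j^i/t_j])v_j .
\end{equation}

\noindent\textbf{Step 4} (the polynomial part).
If $k\le1$, then $P^i$ lies in $S_i$.
Let $k\ge2$.
The increment $u^r=z^r-z^{r-1}$ has $\|u^r\|\le3a2^{-r}$ and lies in $S_r+S_{r-1}$, which has dimension at most $2A2^{pr}$.
Writing $\odot$ for the coordinatewise product and $c_q=(c_{qj})_j$, we have
\[
P^i=\sum_{q=1}^k\ \sum_{1\le r_1,\dots,r_q\le i}V(c_q\odot u^{r_1}\odot\dots\odot u^{r_q}).
\]
Let $|r|=r_1+\dots+r_q$.
The corresponding term has norm at most $(\kappa/q!)(3a)^q2^{-|r|}$.
It lies in the span of the products of functions from the spaces $S_{r_1}+S_{r_1-1},\dots,S_{r_q}+S_{r_q-1}$, which has dimension at most $(2A)^q2^{p|r|}$.

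Put $Q=6\kappa L(3aJ)^k$ and discard the terms with $2^{|r|}>Q2^i$.
There are at most $J^q$ terms of degree $q$, so the error is at most $2\kappa(3aJ)^k2^{-i}/Q=2^{-i}/(3L)$.
The other terms lie in a space that is determined by the ladder alone.
Since $kp\le2$, its dimension is at most
\[
2(2AJ)^kQ^p2^{pi}\le18a^2J^2E(2AJ)^k\,2^{pi}.
\]

\noindent\textbf{Step 5} (the remainder).
Put $\theta_i=2^{-i}/(9\kappa L)$.
We first build a finite set $\Dc_i\subset\Rb^\Xc$ that depends only on $S_i$.

Cut $[-1,1]$ into $O(\theta_i^{-1/\beta})$ intervals of length at most $(\theta_i/2)^{1/\beta}$.
On each interval, replace $\varphi\in\Phi$ by its Taylor polynomial of degree $k$ at the left end, with the derivatives rounded to multiples of $\theta_i/6$.
This gives a $\theta_i$-net $\Phi_i$ of $\Phi$ in the supremum norm with $\log|\Phi_i|\le C\beta\theta_i^{-1/\beta}J\le C\beta EJ2^{pi}$.

For $g\in S_i$, let $\tilde g$ be $[g]$ rounded towards zero to a multiple of $\theta_i$.
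It is determined by the signs of the numbers $g(x)-h$, where $x\in\Xc$ and $h\in\theta_i\mathbb Z\cap[-1,1]$.
These are at most $3N/\theta_i$ affine functions of $g$.
On a space of dimension $D$, any $M$ affine functions have at most $\sum_{j\le D}2^j\binom Mj\le(2M+1)^D$ sign patterns in $\{-,0,+\}^M$.
So there are at most $\exp(AJ2^{pi})$ functions $\tilde g$.
Let $\Dc_i=\{\varphi\circ\tilde g:\varphi\in\Phi_i,\ g\in S_i\}$ and $\Dc_0=\{0\}$.
Then
\begin{equation}\label{eq:dict}
\log|\Dc_i|\le CJ(A+\beta E)2^{pi}.
\end{equation}

Choose $\psi_j^i\in\Dc_i$ within $2\theta_i$ of $\varphi_j([z_j^i/t_j])$ on $\Xc$, and let $\psi_j^0=0$.
Using the operator norm of $V$ and $\sum_jt_j^{2\beta}\le2$, we obtain
\begin{equation}\label{eq:disc}
\Bigl\|G^i-\kappa\sum_jt_j^\beta\psi_j^iv_j\Bigr\|\le3\kappa\theta_i=\frac{2^{-i}}{3L}.
\end{equation}
Since $\varphi_j$ and $[\cdot]$ are $1$-Lipschitz, at every point of $\Xc$ we also have
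\[
\Bigl(\sum_jt_j^2\{\psi_j^r-\varphi_j(z_j/t_j)\}^2\Bigr)^{1/2}\le3\theta_r+a2^{-r}\le2a2^{-r}\qquad(0\le r\le I).
\]
Thus the differences $g_j^r=\psi_j^r-\psi_j^{r-1}$ satisfy the hypothesis of Lemma~\ref{lem:sample} with $\rho=6a2^{-r}$.
Write $\psi_j^i=\sum_{r=1}^ig_j^r$, and apply the lemma for each $r\le i$ with
\[
M_{ir}=E2^{p(i-r)}.
\]
The total error in $\kappa\sum_jt_j^\beta\psi_j^iv_j$ is at most
\begin{equation}\label{eq:samp}
\sum_{r=1}^i\kappa J\cdot6a2^{-r}\cdot\frac{2^{-(i-r)}}{18\kappa LJ^2}\le\frac{a2^{-i}}{3L},
\end{equation}
and at most $\sum_r6M_{ir}\le6EJ2^{pi}$ functions are selected.

Let $S_i'$ be spanned by the selected functions and the space from Step 4.
Then $(S_i')$ is a ladder of size $A_{\ell+1}$.
By \eqref{eq:split}, Step 4, \eqref{eq:disc} and \eqref{eq:samp}, it approximates $z_{\ell+1}$ with constant $(\lambda+1/L)a\le a_{\ell+1}$.

It remains to count.
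A function selected for the pair $(i,r)$ is a difference of members of $\Dc_r$ and $\Dc_{r-1}$, possibly truncated at a level that does not depend on the network.
By \eqref{eq:dict}, the logarithm of the number of ladders $(S_i')$ arising from one ladder $(S_i)$ is at most
\[
\sum_{1\le r\le i\le I}6M_{ir}\log(1+2|\Dc_r||\Dc_{r-1}|)
\le C\sum_{1\le r\le i\le I}E2^{p(i-r)}J(A+\beta E)2^{pr}
\le CJ^3E(A+\beta E)2^{pI}.
\]
This proves \eqref{eq:count} for $\ell+1$ and completes the induction.

\medskip
\noindent\textbf{Step 6} (the output).
Note that $a_L$ does not depend on $I$.
Let $I$ be the least integer with $a_L2^{-I}\le\epsilon/2$, so that $2^I\le4a_L/\epsilon$.
The scalar function $z_L$ is within $\epsilon/2$ of the ball of radius $2$ in the last space $S_I$ of some ladder in $\Lc_L$.
This ball has an $\epsilon/2$-net with at most $(9/\epsilon)^{\dim S_I}$ elements.
Moreover $f=f(0)+B_Lz_L$, and $[-R_b,R_b]$ has an $\epsilon R_b$-net with at most $2/\epsilon$ elements.
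Therefore
\begin{equation}\label{eq:final}
\log\Nc(\epsilon\Rinf,\Fc,\Xc)\le CLJ^3E(A_L+\beta E)(a_L/\epsilon)^p .
\end{equation}

If $\beta\le2$, then $a_L\le e$, $J\le C\Lambda$, $E\le C\kappa^pL^2\Lambda^4$ and $A_L\le d^{1-1/\beta}+6LEJ$.
Substitution in \eqref{eq:final} gives the first formula for $\Gamma$.

If $\beta>2$, put $U=d\Lambda(2\kappa^{1/\beta})^L\ge4$.
Then $a_L\le U^{2\beta}$ and $J\le CL\Lambda$, so each of $L$, $J$, $E$, $A_1$ and $a_L^p$ is at most $U^C$.
By \eqref{eq:rec}, $A_{\ell+1}\le(U^CA_\ell)^\beta$, and hence $A_L\le U^{C\beta^{L-1}}$.
Since $\beta\le U^\beta$, substitution in \eqref{eq:final} gives the second formula. \qed

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

This is a standard chaining argument.
Dividing the responses and all functions by $\Rinf$, we may assume $\Rinf=1$.
Define $\epsilon$ by $\Gamma_n\epsilon^{-p}=n\epsilon^2$, that is, $\epsilon^2=(\Gamma_n/n)^{\beta/(\beta+1)}\ge1/n$.
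The loss is at most $4$, so we may assume $\epsilon\le1$.
By Theorem~\ref{thm:cover}, on any $2n$ points and for any $u\in[1/n,1]$, the class $\Fc$ has a $u$-net with at most $\exp(\Gamma_nu^{-p})$ elements, which we clip to $[-1,1]$.
Write $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$ and $\langle\xi,g\rangle_n=n^{-1}\sum_i\xi_ig(X_i)$.

\medskip
\noindent\textbf{Step 1} (the empirical norm).
Condition on the inputs.
Let $u_j=\max\{2^{-j}\epsilon,1/n\}$ for $0\le j\le T=\lceil\log_2n\rceil$, and let $\pi_jf$ be the element of the $u_j$-net nearest to $f$.
There are at most $\exp(2\Gamma_nu_j^{-p})$ differences $\pi_jf-\pi_{j-1}f$, each bounded by $3u_j$.
Since $p\le2$, the Gaussian maximal inequality gives
\[
\Eb\sup_f\langle\xi,\pi_jf-\pi_{j-1}f\rangle_n\le6\sigma u_j^{1-p/2}\sqrt{\Gamma_n/n}\le6\sigma\epsilon^2 .
\]
Also $\Eb\sup_f\langle\xi,f-\pi_Tf\rangle_n\le\sigma/n$.
For a fixed $g$, the variable $\exp\{n(2\langle\xi,g\rangle_n-\|g\|_n^2/4)/(8\sigma^2)\}$ has mean $1$.
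The coarsest net has at most $e^{n\epsilon^2}$ elements, so by Jensen's inequality
\[
\Eb\sup_f\bigl\{2\langle\xi,\pi_0f-f^o\rangle_n-\tfrac14\|\pi_0f-f^o\|_n^2\bigr\}\le8\sigma^2\epsilon^2 .
\]
Adding these bounds and using $\|\pi_0f-f^o\|_n^2\le2\|f-f^o\|_n^2+2\epsilon^2$, we get
\[
\Eb\sup_f\bigl\{2\langle\xi,f-f^o\rangle_n-\tfrac12\|f-f^o\|_n^2\bigr\}\le C(1+\sigma^2)\epsilon^2\log n .
\]
The hypothesis on $\hat f$ reads
\[
\|\hat f-f^o\|_n^2\le\|f^*-f^o\|_n^2+\delta_{\rm opt}+2\langle\xi,\hat f-f^o\rangle_n-2\langle\xi,f^*-f^o\rangle_n ,
\]
and its last term has mean zero. Hence
\begin{equation}\label{eq:emp}
\Eb\|\hat f-f^o\|_n^2\le2\|f^*-f^o\|_\LP^2+2\delta_{\rm opt}+C(1+\sigma^2)\epsilon^2\log n .
\end{equation}

\noindent\textbf{Step 2} (the population norm).
Let $X_1',\dots,X_n'$ be an independent sample from $P_X$, with empirical norm $\|\cdot\|_{n'}$.
Condition on the unordered pairs $\{X_i,X_i'\}$ and take an $\epsilon$-net on these $2n$ points.
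If $g$ is the element nearest to $f$, then
\[
\|f-f^o\|_{n'}^2-8\|f-f^o\|_n^2\le2\bigl(\|g-f^o\|_{n'}^2-2\|g-f^o\|_n^2\bigr)+10\epsilon^2 .
\]
For fixed $g$, let $y_i,y_i'\in[0,4]$ be the values of $(g-f^o)^2$ on the $i$-th pair.
The expression in parentheses, multiplied by $n$, is distributed as
\[
Z=\sum_i\bigl\{\tfrac32s_i(y_i'-y_i)-\tfrac12(y_i'+y_i)\bigr\}
\]
with independent uniform signs $s_i$.
From $\cosh u\le e^{u^2/2}$ and $(y_i'-y_i)^2\le4(y_i'+y_i)$ we obtain $\Eb e^{Z/9}\le1$.
So the maximum over the net of the expression in parentheses has mean at most $9\epsilon^2$.
Thus
\[
\Eb\|\hat f-f^o\|_\LP^2=\Eb\|\hat f-f^o\|_{n'}^2\le8\Eb\|\hat f-f^o\|_n^2+28\epsilon^2,
\]
and \eqref{eq:emp} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

We say that there is an \emph{$(N,\rho)$-cube} in dimension $d$ if the following holds for some $P_X$ on the unit ball of $\Rb^d$ and some orthonormal $e_1,\dots,e_N\in\LP$.
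For each $\zeta\in\{\pm1\}^N$, the function $\rho N^{-1/2}\sum_\nu\zeta_\nu e_\nu$ agrees on the support of $P_X$ with a network $f_\zeta$ of depth $L$ that has $f_\zeta(0)=0$ and all Frobenius norms at most $1$.
We can decrease $\rho$ by scaling the last layer, and increase $d$ by adding zero coordinates.

\begin{lemma}\label{lem:assouad}
If there is an $(N,\rho)$-cube in dimension $d$, then $\Mc(n,d)\ge\frac1{16}\min\{\rho^2,\sigma^2N/n\}$.
\end{lemma}
\begin{proof}
Replace $\rho^2$ by $\min\{\rho^2,\sigma^2N/(4n)\}$.
If $\zeta$ and $\zeta'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the data is $2n\rho^2/(\sigma^2N)\le1/2$.
Their total variation distance is therefore at most $1/2$.
By Assouad's lemma \citep[Theorem~2.12]{Tsybakov09}, every estimator of $\zeta$ then has, for some $\zeta$, at least $N/4$ wrong coordinates in expectation.
Apply this to the signs of $\langle\hat f,e_\nu\rangle_\LP$.
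By Bessel's inequality each wrong sign contributes at least $\rho^2/N$ to the loss.
\end{proof}

Let $\Delta_hg(u)=g(u+h)-g(u)$, and let $\omega_k(t)=\sup_{0<h\le t}\|\Delta_h^k\eta\|_\infty$ be the modulus of smoothness of $\eta$.
It satisfies $\omega_k(t)\le2^{k-1}t$, and $\omega_k(jt)\le j^k\omega_k(t)$ for integers $j\ge1$.

\begin{lemma}\label{lem:modulus}
If $\eta$ is not affine, there is $c>0$ such that $\omega_k(t)\ge2^{-k^2}(ct)^k$ for all $k\ge1$ and $t\in(0,1]$.
\end{lemma}
\begin{proof}
Choose $T>0$ with $\Delta_T^2\eta\not\equiv0$, and put $\mu_j=\|\Delta_T^j\eta\|_\infty<\infty$ for $j\ge1$.
We use a discrete form of Landau's inequality.
For $g=\Delta_T^j\eta$ and an integer $M\ge1$, the identity $g(u+MT)-g(u)=\sum_{i=0}^{M-1}\Delta_Tg(u+iT)$ gives
\[
M\mu_{j+1}\le2\mu_j+\tfrac12M(M-1)\mu_{j+2}.
\]
Taking $M=\lceil4\mu_j/\mu_{j+1}\rceil$ yields $\mu_{j+1}^2\le4\mu_j\mu_{j+2}$.
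By induction all $\mu_j$ are positive and $\mu_{j+1}/\mu_j\ge4^{1-j}\mu_2/\mu_1$, so $\mu_k\ge c^k2^{-k^2}$.
Finally $\mu_k\le\lceil T/t\rceil^k\omega_k(t)\le\{(T+1)/t\}^k\omega_k(t)$.
\end{proof}

In the next construction, the $\ell$-th internal layer multiplies $k_\ell$ features of the previous layer.

\begin{lemma}\label{lem:product}
Let $\eta$ be non-affine, let $q$ be a power of $2$, and let $k_1,\dots,k_{L-1}\ge1$ be integers.
Put $P_\ell=k_1\cdots k_\ell$, $P=P_{L-1}$ and $M_\ell=(P/P_\ell)q^{P_\ell}$.
Define
\[
\alpha_0=(Pq)^{-1/2},\qquad t_\ell=2^{-k_\ell}M_\ell^{-1/2}\alpha_{\ell-1},\qquad\alpha_\ell=2^{-k_\ell}\omega_{k_\ell}(t_\ell),
\]
all of which lie in $(0,1]$.
Then there is a $(q^P,\alpha_{L-1})$-cube in dimension $Pq$.
\end{lemma}
\begin{proof}
Let $X=\alpha_0(y^1,\dots,y^P)$, where the blocks $y^a$ are independent uniformly chosen rows of a $q\times q$ Hadamard matrix.
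Divide the blocks into consecutive groups of $P_\ell$ blocks, with $P_0=1$.
A \emph{monomial of level $\ell$} is a product of one coordinate from each block of one group.
There are $M_\ell$ of them, and they take the values $\pm1$.
The $q^P$ monomials of level $L-1$ are orthonormal.

We construct the layers so that, for each monomial $\chi$ of level $\ell$, some linear functional of norm at most $1$ of the $\ell$-th internal layer equals $\alpha_\ell\chi$ on the support and vanishes at $x=0$.
For $\ell=0$ the input coordinates do this.
Let $k=k_\ell$, and choose $h\le t_\ell$ and $b$ such that $D=\Delta_h^k\eta(b-kh/2)$ satisfies $|D|\ge2^{-k/2}\omega_k(t_\ell)$.
Write $\chi=\chi_1\cdots\chi_k$ with factors of level $\ell-1$.
The substitution $s_a\mapsto s_a\chi_a$ shows that
\[
\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,\eta\Bigl(b+\frac h2\sum_{a=1}^ks_a\chi_a\Bigr)=D\chi .
\]
We give each $\chi$ its own $2^k$ nodes, one for each term.
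The signed sum, multiplied by $\alpha_\ell/D$, is a functional of norm $2^{k/2}\alpha_\ell/|D|\le1$.
It vanishes at $x=0$, where all these nodes receive the input $b$.
Each row of $W^{(\ell)}$ has norm at most $hk/(2\alpha_{\ell-1})$, so
\[
\|W^{(\ell)}\|_F^2\le M_\ell2^k\frac{h^2k^2}{4\alpha_{\ell-1}^2}\le\frac{k^2}{4\cdot2^k}\le1 .
\]
The functionals of level $L-1$ use disjoint sets of nodes.
Hence their combination with coefficients $\zeta_\chi q^{-P/2}$ has norm at most $1$, and we take it as the output layer.
\end{proof}

\noindent\textbf{Proof of the theorem.}
If $\eta$ is $\beta$-smooth, Theorem~\ref{thm:risk} with $f^*=f^o$ and $\delta_{\rm opt}=1/n$ gives $\gamma_\eta\ge\beta/(\beta+1)$.
Thus $\gamma_\eta\ge\beta_\eta/(\beta_\eta+1)$.
Lemmas \ref{lem:assouad} and \ref{lem:product} with $q=1$ and all $k_\ell=1$ give $\gamma_\eta\le1$, which settles the case $\beta_\eta=\infty$.

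Now let $\beta_\eta<\beta<k$, where $k$ is an integer.
We use the characterization of H\"older--Zygmund spaces by differences \citep[Sections~2.5.7 and~2.5.12]{Triebel83}.
It implies that if a bounded continuous $g$ has $\|\Delta_h^kg\|_\infty=O(h^\beta)$ as $h\to0$, then for every $\beta'<\beta$ it has bounded derivatives up to the order $k'=\lceil\beta'\rceil-1$, and $g^{(k')}$ is $(\beta'-k')$-H\"older.
For a smooth compactly supported density $\phi$, the function $\eta-\eta*\phi$ is bounded, and so are all derivatives of $\eta*\phi$ of positive order.
Hence $\omega_k(t)=O(t^\beta)$ would imply $\beta_\eta\ge\beta$.
So there are arbitrarily small $t$ with $\omega_k(t)\ge t^\beta$.

Apply Lemma~\ref{lem:product} with $k_1=\dots=k_{L-2}=1$ and $k_{L-1}=k$, and put $v=k+L-1$.
Since $\omega_1(t)\ge ct$ by Lemma~\ref{lem:modulus}, we have $t_{L-1}\ge c_kq^{-v/2}$ with $c_k>0$ independent of $q$.
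For a small $t$ as above, let $q$ be the largest power of $2$ with $c_kq^{-v/2}\ge t$.
Then $t>c_k(2q)^{-v/2}$, and so $\alpha_{L-1}^2\ge4^{-k}t^{2\beta}\ge c_k'q^{-\beta v}$.
By Lemma~\ref{lem:assouad},
\[
\Mc\bigl(\lceil q^{k+\beta v}\rceil,\,kq\bigr)\ge c_k''q^{-\beta v}
\]
for arbitrarily large $q$.
If $\Mc(n,d)\le Cd^Cn^{-\gamma}$ for all $n$ and $d$, it follows that $\gamma(k+\beta v)\le C+\beta v$.
Letting $k\to\infty$ gives $\gamma\le\beta/(\beta+1)$, and letting $\beta\downarrow\beta_\eta$ completes the proof. \qed

\medskip
We also verify the statement about the maximum row sum norm made after Theorem~\ref{thm:exponent}.
For inputs in $[-1,1]^d$, repeat the proof of Lemma~\ref{lem:product} with functionals of $\ell_1$-norm at most $1$.
It works with $\alpha_0=1$, $t_\ell=\alpha_{\ell-1}/k_\ell$ and $\alpha_\ell=4^{-k_\ell}\omega_{k_\ell}(t_\ell)$, none of which depends on $q$.
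The output coefficients $\zeta_\chi/N$, where $N=q^P$, give a cube with $\rho=\alpha_{L-1}N^{-1/2}$.
For $n=N^2$ the risk is thus at least $c_Pn^{-1/2}$ in dimension $Pn^{1/(2P)}$, and $P$ is arbitrary.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For part (i) we need a cube that uses the singularity of the activation at the origin.

\begin{lemma}\label{lem:bump}
Let $\beta=1$ if $\eta$ is scale invariant and nonlinear, and $\beta=2$ if $\eta$ is ELU.
For all integers $r,q\ge1$ there is a $(2^rq,\rho)$-cube in dimension $r+q$ with
\[
\rho^2=c\,r^{-3\beta-1}2^{-\beta r}/q .
\]
Its networks have $m_2=8(r+1)2^r$ and $m_3=\dots=m_L=1$.
The distribution $P_X$ is uniform on $2^rq$ points, and $|e_\nu|=1$ when $q=1$.
\end{lemma}
\begin{proof}
For $t\in(0,1]$ we first find $\phi_t(w)=\sum_{i=0}^3c_i\eta(w-it)$, with $|c_i|\le C$, that vanishes outside $[0,3t]$ and has on $[t/4,3t/4]$ a derivative of constant sign and absolute value at least $ct^{\beta-1}$.
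In the scale invariant case, $\eta(w)=aw+b\max\{w,0\}$ with $b\ne0$.
We take $(c_i)=(1,-2,1,0)$, and then $\phi_t(w)=bw$ on $[0,t]$.
For ELU we define the $c_i$ by $\sum_ic_iy^i=(1-y)^2(1-e^ty)$.
This combination of translates annihilates $1$, $w$ and $e^w$.
So $\phi_t$ vanishes outside $[0,3t]$ and equals $1+w-e^w$ on $[0,t]$.

Let $X=(u/\sqrt{2r},\,\mathbf 1_j/\sqrt2)$, where $(u,j)$ is uniform on $\{0,1\}^r\times\{1,\dots,q\}$ and $\mathbf 1_j$ is the $j$-th unit vector of $\Rb^q$.
For $S\subset\{1,\dots,r\}$ put $u_S=\sum_{a\in S}u_a$.
The $2^rq$ functions $e_{S,j'}=\sqrt q\,(-1)^{u_S}\mathbf 1\{j=j'\}$ are orthonormal.
Given signs $\zeta_{S,j}$, put $t'=t/(4\sqrt q)$ and
\[
g=\sum_S\sum_{i=0}^r\sum_{s=\pm1}(-1)^is\;\phi_t\bigl(t/2+4t(u_S-i)+st'\zeta_{S,j}\bigr).
\]
Only the terms with $i=u_S$ are nonzero. Therefore
\[
g=Dq^{-1/2}\sum_{S,j'}\zeta_{S,j'}e_{S,j'},\qquad D=\phi_t(t/2+t')-\phi_t(t/2-t'),\qquad|D|\ge ct^\beta q^{-1/2}.
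\]

Both $u_S$ and $\zeta_{S,j}$ are linear functions of $X$.
So $g$ is a network with one internal layer of $m=8(r+1)2^r$ nodes.
It vanishes at $x=0$, where the terms with $s=\pm1$ cancel.
Each row of its first matrix has squared norm at most $32r^2t^2+t^2/8\le36r^2t^2$, so the choice $t=1/(6r\sqrt m)$ gives $\|W^{(1)}\|_F\le1$.
The outer weights have norm at most $C\sqrt m$.
Dividing $g$ by $\pm C\sqrt m$ gives a cube for $L=2$, with $\rho^2\ge cD^22^r/m\ge c\,r^{-3\beta-1}2^{-\beta r}/q$.

For $L>2$, note that $\eta$ is linear with nonzero slope on one of the two half-lines.
Each further layer passes the value on through one node, whose bias places its input in this half-line.
This loses a constant factor in $\rho$.
\end{proof}

\noindent\textbf{Part (i).}
The upper bounds follow from Theorem~\ref{thm:risk} with $\beta=1$, and for ELU also with $\beta=2$.
For the lower bounds, apply Lemma~\ref{lem:bump} with
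\[
q=\lfloor\min\{d/2,\sqrt n/3\}\rfloor,\qquad r=\lfloor\log_2(n/q^2)/(\beta+1)\rfloor .
\]
Then $1\le r\le\frac12\log_2n$ and $r+q\le d$.
Both $2^{-\beta r}/q$ and $2^rq/n$ have the order $q^{(\beta-1)/(\beta+1)}n^{-\beta/(\beta+1)}\asymp\psi$.
Lemma~\ref{lem:assouad} gives the claim.

\medskip
\noindent\textbf{Part (ii), upper bound.}
Let $\beta=2+\lceil(\log n/\log d)^{1/L}\rceil$.
By \eqref{eq:analytic}, $\eta$ is $\beta$-smooth with $K=(c_\eta\beta)^\beta$.
Hence $\kappa^{1/\beta}\le C\beta$ and $\Lambda\le C\log n$.
Since $d\ge(\log n)^2$, we obtain $\log\Gamma_n\le C\beta^{L-1}\log d\le CH$.
Also $(\log n)/\beta\le H$.
The constants in Theorems \ref{thm:cover} and \ref{thm:risk} do not depend on $\beta$, so the risk is at most $C\Gamma_nn^{1/\beta-1}\log n\le e^{CH}/n$.

\medskip
\noindent\textbf{Part (ii), lower bound.}
Apply Lemma~\ref{lem:product} with $q\ge2$ and all $k_\ell=k$, and put $y_\ell=\log(1/\alpha_\ell)$.
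We have $y_0\le Ck\log q$ and $\log M_\ell\le Ck^\ell\log q$ for $\ell\ge1$.
By Lemma~\ref{lem:modulus},
\[
y_\ell\le Ck^2+k\log(1/t_\ell)\le ky_{\ell-1}+Ck^{\ell+1}\log q ,
\]
so $y_{L-1}\le Ck^L\log q$.
Let $N=q^{k^{L-1}}$.
There is thus a constant $C_1\ge2$, independent of $k$ and $q$, with
\[
\log(N/\alpha_{L-1}^2)\le C_1k^L\log q .
\]
Take $k=\lfloor(\log n/\log d)^{1/L}\rfloor\ge1$, and let $q$ be the largest power of $2$ not exceeding $d^{1/C_1}$.
For large $n$ we have $q\ge2$, and the dimension of the construction is $k^{L-1}q\le\sqrt d\,\log n\le d$.
Moreover $C_1k^L\log q\le\log n$, so $\alpha_{L-1}^2\ge N/n$.
Lemma~\ref{lem:assouad} gives $\Mc(n,d)\ge cN/n$.
Since $\log N=k^{L-1}\log q\ge cH$ and $H\to\infty$, the claim follows. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

Take the $(N,\rho)$-cube of Lemma~\ref{lem:bump} with $q=1$ and $N=2^r$, and call its input $X'$.
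Put $\delta=\sigma\sqrt{N/n}$, and let $r$ be the largest integer for which $\delta\le\rho$.
Then $N\asymp\sqrt n/(\log n)^2$ and $\delta^2\asymp n^{-1/2}(\log n)^{-2}$.
For large $n$ we have $8(r+1)2^r\le\sqrt n$ and $d:=r+2\le\log_2n$.
Let $\tau=\delta/200$, and let $P_X$ be the law of
\[
X=(X'/2,\ \tau Z),
\]
where $Z$ is an independent uniform sign.
We regard the functions $e_\nu$ of the cube as functions of $X$, and write $\|\cdot\|$ for the norm of $\LP$.
Note that $\|f^o\|=\tau$.

\medskip
\noindent\textbf{Step 1} (a likely event).
We claim that, with probability tending to one, for all functions $h$,
\begin{equation}\label{eq:event}
\|h\|_n^2\le2\|h\|^2,\qquad|\langle\xi,h\rangle_n|\le3\delta\|h\|,\qquad
N^{-1/2}\sum_\nu|\langle\xi,e_\nu\rangle_n|\ge\delta/2 .
\end{equation}
By Chernoff's bound, each of the $2N$ support points occurs at most $n/N$ times, except with probability at most $2Ne^{-n/(6N)}\to0$.
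This gives the first inequality; condition on such inputs.
The square of $\sup_{\|h\|\le1}\langle\xi,h\rangle_n$ is at most $2\sigma^2/n$ times a chi-squared variable with at most $2N$ degrees of freedom, which gives the second.
The left side of the third has mean $\sqrt{2/\pi}\,\delta$, because $|e_\nu|=1$.
It is a maximum of linear forms $\langle\xi,h\rangle_n$ with $\|h\|_n^2\le2$.
By the Gaussian Poincar\'e inequality its variance is at most $2\sigma^2/n=2\delta^2/N$, and Chebyshev's inequality proves the claim.

\medskip
\noindent\textbf{Step 2} (small norms miss the signal).
Let $\hat f$ be a weight decay estimator and $\hat B=\prod_\ell\|\hat W^{(\ell)}\|_F$.
Then $\hat f$ is $\hat B$-Lipschitz.
Suppose that $\hat B\le1/2$.
Changing the sign of $Z$ changes $\hat f$ by at most $\tau$, and it changes $f^o$ by $2\tau$.
Hence $\|\hat f-f^o\|\ge\tau/2=\delta/400$.

\medskip
\noindent\textbf{Step 3} (large norms fit the noise).
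Suppose that $\hat B>1/2$ and that \eqref{eq:event} holds.
Let $\zeta_\nu$ be the sign of $\langle\xi,e_\nu\rangle_n$, and put
\[
g(x)=\frac{\delta}{8\rho}\,f_\zeta(2x_1,\dots,2x_{d-1}).
\]
Then $g(0)=0$, $\|g\|=\delta/8$ and $\langle\xi,g\rangle_n\ge\delta^2/16$.
After padding with zero weights, $g$ is a network with the widths of $\hat f$, and the product of its Frobenius norms is at most $1/4$.
By scale invariance, $g$ is unchanged if $W^{(\ell)}$ is multiplied by $c_\ell>0$ and $b^{(\ell)}$ by $c_1\cdots c_\ell$, provided that $c_1\cdots c_L=1$.
We can therefore arrange $\|W^{(\ell)}\|_F\le\|\hat W^{(\ell)}\|_F$ for all $\ell$.
So the empirical risk of $\hat f$ is at most that of $g$ plus $1/n$.
Together with \eqref{eq:event}, this gives for large $n$
\begin{align*}
6\delta\|\hat f-f^o\|\ge2\langle\xi,\hat f-f^o\rangle_n
&\ge2\langle\xi,g\rangle_n-2\langle\xi,f^o\rangle_n-\|g-f^o\|_n^2-1/n\\
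&\ge\delta^2/8-6\delta\tau-2(\delta/8+\tau)^2-1/n\ \ge\ 0.06\,\delta^2 .
\end{align*}
Thus $\|\hat f-f^o\|\ge\delta/100$.
Steps 1 to 3 prove (i).

\medskip
\noindent\textbf{Step 4} (smooth activations).
Let $\tilde\eta$ be a nonconstant $\beta$-smooth activation satisfying Assumption~\ref{as:2}.
It is differentiable at some point $b$ with $a=|\tilde\eta'(b)|>0$.
Consider a network with one node in each internal layer.
The first node receives $b+x_d$, which takes the two values $b\pm\tau$ on the support.
Each later node has weight $1$ and a bias that centers its two input values at $b$.
For large $n$, each node multiplies the distance between the two values by a factor in $[a/2,1]$.
So an output weight of size at most $R=(2/a)^{L-1}$ and a suitable output bias give a network $f^*$ that equals $f^o$ on the support.
It satisfies $|f^*(0)|\le(1+R)\tau\le1$, and it embeds in any architecture by padding with zeros.
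Since $d\le\log_2n$, the factor $\Gamma_n$ is bounded by a power of $\log n$.
Theorem~\ref{thm:risk} now gives (ii). \qed

\end{document}
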